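\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}}

\title{Partial identification via conditional linear programs of arbitrary size: optimal de-biasing and inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sharp bound on a partially identified parameter is often the average, over covariates, of the value of a linear program whose objective and constraints must both be learned. Existing guarantees for de-biased estimators in this setting concern a fixed finite program, with constants that depend on its bases. We find the best guarantee that holds for all programs at once, including infinite ones. Suppose the constraints and objective are estimated with errors $\eps_b$ and $\eps_c$ and satisfy margin conditions with exponents $\alpha$ and $\beta$. The minimax remainder is $\eps_b^{1+\alpha}+\eps_c^{1+\beta}+\eps_b\eps_c$, except that the last term gains a logarithmic factor exactly when $\alpha\beta=1$. The de-biased primal-dual estimator attains this rate when optimal solutions are not tied. With ties it can be polynomially worse, and we construct an anchored estimator that remains optimal. We obtain Wald confidence bounds for programs of growing size, and for continuous outcomes with an objective that depends on an unknown propensity score.
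\end{abstract}

\section{Introduction}

Data often reveal only some linear features of a latent distribution, such as the margins of the joint law of two potential outcomes. Given covariates $X=x$, the smallest compatible value of a linear estimand then solves a linear program with right-hand side $b(x)$ and objective $c(x)$. Averaging over $X$ gives a sharp lower bound $\theta_L$.

\citet{BM} introduced a de-biased primal-dual estimator of $\theta_L$ for the case where both $b$ and $c$ are unknown. Under margin conditions with exponent $\alpha$, Theorem~1 of that paper bounds the remainder of the estimator by a multiple of
\begin{equation}\label{eq:old}
r_n+\|\hat b-b\|_2\|\hat c-c\|_2+\|\hat b-b\|_\infty^{1+\alpha}+\|\hat c-c\|_\infty^{1+\alpha},
\end{equation}
where $r_n$ is the usual doubly robust rate. The multiple involves the largest inverse of a basis matrix, and the margin conditions involve minima over bases. The program is therefore finite and fixed. Programs that grow with the sample size, and continuous outcomes, are left there as open problems.

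This paper determines what replaces \eqref{eq:old} when the program is arbitrary. We state margin conditions that do not refer to bases (Section~\ref{sec:setup}), with exponent $\alpha$ for the constraints and $\beta$ for the objective. For first-stage errors $\eps_b,\eps_c\in(0,1/4]$, the optimal remainder is of order
\begin{equation}\label{eq:R}
R=\eps_b^{1+\alpha}+\eps_c^{1+\beta}+\eps_b\eps_c\,\ell,
\qquad
\ell=\begin{cases}\log\{1/\max(\eps_b,\eps_c)\},&\alpha\beta=1,\\ 1,&\alpha\beta\ne1.\end{cases}
\end{equation}
The constants depend only on the margin conditions. The number of variables, the number of constraints and the conditioning of the constraint matrix do not enter them.

The results are in Section~\ref{sec:est}, and are easiest to read in the standard case $\alpha=\beta=1$ with $\eps_b=\eps_c=\eps$. Without ties among optimal solutions, the primal-dual estimator has remainder $O(\eps^2\log(1/\eps))$ for every program (Theorem~\ref{thm:pd}). With ties, its worst-case remainder has exact order $\eps^{3/2}$ (Theorem~\ref{thm:ties}). A new estimator restores the rate $\eps^2\log(1/\eps)$ under arbitrary ties (Theorem~\ref{thm:anchor}). No estimator can remove the logarithm (Theorem~\ref{thm:lower}). Section~\ref{sec:example} verifies the conditions in a problem with continuous vector outcomes and an unknown objective.

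\paragraph{Related literature.}
Several papers study de-biased estimation of the average of a maximum of finitely many estimated scores \citep{LvdL,Levis,Whitehouse}. The first and third of these allow ties. \citet{KS} treat finite conditional linear programs with a known objective, and \citet{SKK} treat ratios of such linear functionals. When the objective is known, the value of the program is convex in the nuisance function. The interaction between the two estimation errors, which is our subject, is then absent.

A separate group of papers handles continuous outcomes through conditional optimal transport with a known cost \citep{JLS,Lin}. \citet{Hundrieser} derive limit laws for transport with an estimated cost, without covariates. Our example uses a stability inequality for transport potentials of the kind studied by \citet{DM}; we prove the version we need.

Our lower bound is structure-agnostic in the sense of \citet{BKW}, and uses the familiar device of random signs on small cells \citep{Robins}. Our main analytic lemma is a quantitative form of the fact that the directional derivative of a convex-concave function is the sum of its two partial directional derivatives \citep[Theorem~35.6]{Rock}. The logarithm has a classical analogue in $yz\log(y^2+z^2)$, whose pure second derivatives are bounded while its mixed derivative is not.

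\section{Bounds defined by programs of arbitrary size}\label{sec:setup}

\subsection{Conditional programs in saddle point form}

Let $\mathcal P$ and $\Lambda$ be non-empty convex sets of primal and dual variables, in spaces of any dimension, and let $A$ be a known linear map. Define
\[
L(p,\lambda;b,c)=\ip{c}{p}+\ip{\lambda}{b-Ap},\qquad
v(b,c)=\min_{p\in\mathcal P}\max_{\lambda\in\Lambda}L(p,\lambda;b,c).
\]
The target is $\theta_L=\E[v(b(X),c(X))]$. If $\mathcal P$ consists of non-negative vectors and $\mathcal P\times\Lambda$ contains an optimal primal-dual pair for $\min\{\ip{c}{p}:Ap=b,\ p\ge0\}$, then that pair is a saddle point and $v$ is the value of the linear program. For an infeasible $b$, the function $v$ is the value of a penalized program.

We observe iid copies $O_1,\dots,O_n$ of a variable $O$ that includes $X$. Estimates $\hat b$ and $\hat c$ come from an independent training sample, which is held fixed in all expectations. Functions of the data, including selections of optimizers, are assumed measurable, and $v(b(X),c(X))$ is assumed integrable.

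\begin{assumption}[Normalization]\label{a:norm}
The errors $\hat b(x)-b(x)$ and $\hat c(x)-c(x)$ lie in normed spaces $\mathbb U$ and $\mathbb T$. For all $u\in\mathbb U$, $t\in\mathbb T$, $\lambda\in\Lambda$ and $p\in\mathcal P$, we have $|\ip{\lambda}{u}|\le\|u\|$ and $|\ip{t}{p}|\le\|t\|$. A saddle point exists at every $(b(x)+u,c(x)+t)$.
\end{assumption}

The inequalities fix the units in which errors are measured. For instance, when $p$ is a probability distribution, $\|t\|$ can be the supremum norm, however large the support. Under Assumption~\ref{a:norm}, $v$ is convex in $b$, concave in $c$, and $1$-Lipschitz in each argument.

\subsection{Margin conditions}

Let $v_b'(b,c;u)$ and $v_c'(b,c;t)$ be the one-sided partial directional derivatives of $v$. The non-negative moduli
\begin{align*}
\omega_b(b,c;h)&=\sup_{\|u\|\le h}\{v(b+u,c)-v(b,c)-v_b'(b,c;u)\},\\
\omega_c(b,c;s)&=\sup_{\|t\|\le s}\{v(b,c)+v_c'(b,c;t)-v(b,c+t)\}
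\end{align*}
measure the gain from abandoning the currently optimal solutions when one argument moves. We abbreviate their values at $(b(x),c(x))$ to $\omega_b(x;h)$ and $\omega_c(x;s)$. Fix $\alpha,\beta,M\in(0,\infty)$.

\begin{assumption}[Constraint margin]\label{a:b}
$\E[\omega_b(X;h)]\le Mh^{1+\alpha}$ for all $h>0$.
\end{assumption}

\begin{assumption}[Objective margin]\label{a:c}
$\E[\omega_c(X;s)]\le Ms^{1+\beta}$ for all $s>0$.
\end{assumption}

These are weighted forms of the usual margin condition \citep{AT}. We always have $\omega_b(x;h)\le2h$. So if $\omega_b(x;h)$ vanishes for $h$ below a gap $\mathcal E(x)$, and $P(\mathcal E(X)\le h)\le(M/2)h^\alpha$, then Assumption~\ref{a:b} holds. Because each change of solution is weighted by its size, the assumptions can also hold when solutions vary continuously and there is no gap at all. Each assumption moves one argument and keeps the other at its true value. Nothing is assumed about joint perturbations or about the estimated program.

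Appendix~\ref{app:margin} derives both assumptions from the margin conditions of \citet{BM}, provided the distance from $b(X)$ to infeasibility obeys a margin bound too. Strict feasibility is enough for this. Remark~\ref{rem:boundary} shows that the rate $R$ cannot hold uniformly over programs if infeasible perturbations are simply ignored.

The assumptions allow exact ties. We measure ties by the non-negative widths
\[
W_b(b,c;u)=v_b'(b,c;u)+v_b'(b,c;-u),\qquad W_c(b,c;t)=-v_c'(b,c;t)-v_c'(b,c;-t).
\]
Call the problem \emph{tie-free} if, almost surely, both widths at $(b(X),c(X))$ vanish for all $u\in\mathbb U$ and $t\in\mathbb T$. In the finite setting of Appendix~\ref{app:margin}, a unique non-degenerate primal solution is sufficient.

\section{Estimation}\label{sec:est}

As in \citet{BM}, we suppose that linear functionals of $b$ and $c$ can be de-biased.

\begin{assumption}[De-biasing]\label{a:debias}
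The training sample provides functions $\hat\varphi^{(b)}$ and $\hat\varphi^{(c)}$ such that, for all measurable maps $p(\cdot)$ into $\mathcal P$ and $\lambda(\cdot)$ into $\Lambda$,
\[
\Big|\E\big[\ip{\lambda(X)}{\hat b(X)+\hat\varphi^{(b)}(O)-b(X)}+\ip{\hat c(X)+\hat\varphi^{(c)}(O)-c(X)}{p(X)}\big]\Big|\le r_n.
\]
\end{assumption}

Write $\delta_b=\|\hat b(X)-b(X)\|$ and $\delta_c=\|\hat c(X)-c(X)\|$. For radii $\eps_b,\eps_c\in(0,1/4]$, define $R$ by \eqref{eq:R} and set
\[
\tau=\E\big[(\delta_b+\delta_c+\eps_b+\eps_c)\ind\{\delta_b>\eps_b\text{ or }\delta_c>\eps_c\}\big].
\]
Thus $\tau=0$ if the radii bound the errors uniformly in $x$. In this section, $C$ denotes a constant that depends only on $(\alpha,\beta,M)$.

\subsection{De-biased estimation with the plugin saddle point}

\paragraph{Primal-dual estimator.}
Let $(\hat p(x),\hat\lambda(x))$ be any saddle point at $(\hat b(x),\hat c(x))$. The estimator of \citet{BM} is $\hat\theta_L=n^{-1}\sum_i\hat\psi(O_i)$, with score
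\begin{equation}\label{eq:score}
\hat\psi(O)=L\big(\hat p(X),\hat\lambda(X);\ \hat b(X)+\hat\varphi^{(b)}(O),\ \hat c(X)+\hat\varphi^{(c)}(O)\big).
\end{equation}
Its error is a centered iid average plus the remainder $\E[\hat\psi]-\theta_L$.

\paragraph{Convergence rate.}
Our first result bounds this remainder for every tie-free problem.

\begin{theorem}\label{thm:pd}
Under Assumptions~\ref{a:norm}--\ref{a:debias}, if the problem is tie-free, then
\[
|\E[\hat\psi]-\theta_L|\le r_n+2\tau+CR.
\]
\end{theorem}

The difficult term in $R$ is the product. For a fixed program, its coefficient is bounded by the inverse of a basis matrix. The proof of Theorem~\ref{thm:pd} instead bounds it by the two separate margin conditions. Convexity and concavity imply that the mixed difference quotient of $v$ at one scale exceeds that at the next larger scale by at most a term involving $\omega_b$ and $\omega_c$. These terms form a geometric series, whose ratio equals one exactly when $\alpha\beta=1$.

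The estimator does not use the radii, so they can be chosen to minimize the bound. This makes uniform consistency of the first stage unnecessary. For example, let $\alpha=\beta=1$, $\eps_b=\eps_c=\eps$ and $\bar\delta^2=\E[\max(\delta_b,\delta_c)^2]$. Then $\tau\le4\bar\delta^2/\eps$, and $\eps=\bar\delta^{2/3}$ gives the remainder $r_n+O(\bar\delta^{4/3}\log(1/\bar\delta))$ as $\bar\delta\to0$.

\paragraph{The effect of ties.}
The bound \eqref{eq:old} for a fixed program is unaffected by ties. Uniformly over programs, they change the rate.

\begin{theorem}\label{thm:ties}
(i) Under Assumptions~\ref{a:norm}, \ref{a:c} and \ref{a:debias},
\[
\E[\hat\psi]-\theta_L\le r_n+2\tau+C\big(\eps_c^{1+\beta}+\eps_c\,\eps_b^{\beta/(1+\beta)}\big).
\]
Under Assumptions~\ref{a:norm}, \ref{a:b} and \ref{a:debias},
\[
\theta_L-\E[\hat\psi]\le r_n+2\tau+C\big(\eps_b^{1+\alpha}+\eps_b\,\eps_c^{\alpha/(1+\alpha)}\big).
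\]
(ii) Whenever $\eps_c^{1+\beta}\le\eps_b$, there is a finite program satisfying Assumptions~\ref{a:norm}--\ref{a:debias}, with $M=1$, $r_n=\tau=0$ and $|\hat\psi|\le3$, for which $\E[\hat\psi]-\theta_L\ge\frac12\eps_c\,\eps_b^{\beta/(1+\beta)}$.
\end{theorem}

The first inequality controls the direction of bias that matters for a lower confidence bound, and it needs no constraint margin. Part (ii) shows that its second term is sharp. With $\alpha=\beta=1$ and $\eps_b=\eps_c=n^{-0.3}$, we have $R=o(n^{-1/2})$, yet the bias is of order $n^{-0.45}$. The coverage of the Wald lower bound then tends to zero.

\subsection{De-biased estimation with an anchored saddle point}

\paragraph{Anchored estimator.}
The failure occurs because estimation error breaks a tie that is exact in the truth. We therefore move the estimate, within its error radius, to a point where the margin moduli are small. Put
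\[
\Omega(b',c')=\omega_b(b',c';4\eps_b)+\omega_c(b',c';4\eps_c).
\]
For each $x$, choose an \emph{anchor} $(\tilde b(x),\tilde c(x))$ that minimizes $\Omega$, up to an additive error $\eps_b\eps_c$, over
\[
\{(b',c'):\ \|b'-\hat b(x)\|\le\eps_b,\ \|c'-\hat c(x)\|\le\eps_c\}.
\]
Let $\tilde\psi$ be the score \eqref{eq:score} with $(\hat p,\hat\lambda)$ replaced by any saddle point at the anchor. The anchored estimator is $\tilde\theta_L=n^{-1}\sum_i\tilde\psi(O_i)$. It uses the radii, but not $\alpha$, $\beta$ or $M$. For $v=|b|$, the anchor has $\tilde b=0$ whenever $|\hat b|\le\eps_b$, so the construction is a relative of thresholding and of moment selection \citep{AS}.

\paragraph{Convergence rate and inference.}
The anchored estimator needs no restriction on ties.

\begin{theorem}\label{thm:anchor}
Under Assumptions~\ref{a:norm}--\ref{a:debias},
\[
|\E[\tilde\psi]-\theta_L|\le r_n+2\tau+CR.
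\]
\end{theorem}

The proof does not require the anchor to recover the true set of optimal solutions. It shows that if two points both have small moduli, then the widths are small in the direction that joins them (Lemma~\ref{lem:width}). Only this direction affects the bias.

\begin{corollary}\label{cor:wald}
Let the program and the distribution vary arbitrarily with $n$, subject to Assumptions~\ref{a:norm}--\ref{a:debias} with fixed $(\alpha,\beta,M)$. Suppose that $r_n+\tau+R=o_p(n^{-1/2})$, and that $1/\mathrm{Var}(\tilde\psi)$ and $\E[(\tilde\psi-\E\tilde\psi)^4]$ are $O_p(1)$. If $\tilde V$ is the sample variance of the $\tilde\psi(O_i)$, then
\[
\sqrt{n/\tilde V}\,(\tilde\theta_L-\theta_L)\Rightarrow N(0,1).
\]
For tie-free problems, the same holds with $\hat\psi$ and $\hat\theta_L$ in place of $\tilde\psi$ and $\tilde\theta_L$.
\end{corollary}

When $\alpha=\beta=1$, the condition on $R$ holds if both radii are $o(n^{-1/4}(\log n)^{-1/2})$. This is only a factor $\sqrt{\log n}$ stronger than what \eqref{eq:old} requires for a fixed program.

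\subsection{Optimality}

We now show that $R$ cannot be improved by any method that knows only the accuracy of the first stage and the margin conditions.

\begin{theorem}\label{thm:lower}
For every $(\alpha,\beta,M)$ there is a constant $C_0>0$ with the following property. For all $n$ and $\eps_b,\eps_c\in(0,1/4]$, there are a program with $O(\ell)$ variables and constraints, fixed functions $\hat b,\hat c,\hat\varphi^{(b)},\hat\varphi^{(c)}$, and a family $\mathcal Q$ of distributions such that:
\begin{enumerate}
\item[(i)] every $Q\in\mathcal Q$ is tie-free and satisfies Assumptions~\ref{a:norm}--\ref{a:debias}, with $r_n=\tau=0$ and scores bounded by $3$;
\item[(ii)] every estimator $\check\theta$ based on $O_1,\dots,O_n$ satisfies
\[
\sup_{Q\in\mathcal Q}Q^n\big(|\check\theta-\theta_L(Q)|\ge C_0(n^{-1/2}+R)\big)\ge1/3.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:anchor} and Chebyshev's inequality give the matching upper bound. Hence, with bounded scores and $r_n=\tau=0$, the worst-case minimax rate over programs is $n^{-1/2}+R$, whether or not ties are allowed. In particular, \eqref{eq:old} with $\alpha=1$ cannot hold uniformly under Assumptions~\ref{a:norm}--\ref{a:debias}, even for programs of logarithmic size.

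\section{Example: continuous outcomes with an unknown objective}\label{sec:example}

Let $O=(X,D,Y)$, where $D\in\{0,1\}$ is independent of $(Y(0),Y(1))$ given $X$, and $Y=Y(D)\in\mathcal Y=[0,1]^q$. Consider
\[
\theta=\E[\chi_D(Y(0),Y(1))]
\]
for two distinct, twice continuously differentiable functions $\chi_0,\chi_1$ on $\mathcal Y^2$. For instance, $\chi_d$ may be a smooth penalty on $y_{1-d}-y_d$, so that $\theta$ is the average regret from the treatment actually received.

Let $e(x)=P(D=1\mid X=x)$, and let $f_d(\cdot\mid x)$ be the conditional density of $Y(d)$. The sharp lower bound averages transport programs with
\[
b(x)=(f_0(\cdot\mid x),f_1(\cdot\mid x)),\qquad c(x)=\chi_0+e(x)(\chi_1-\chi_0).
\]
Given an estimate $\hat e$ and estimated probability densities $\hat f_d$, let $\hat p_x$ be an optimal coupling for the estimated program, and let $\hat\lambda_{0,x},\hat\lambda_{1,x}$ be conjugate Kantorovich potentials for it. With $\hat e_1=\hat e$ and $\hat e_0=1-\hat e$, the score is
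\[
\hat\psi(O)=\int\chi_D\,d\hat p_X+\frac{\hat\lambda_{D,X}(Y)-\int\hat\lambda_{D,X}(y)\hat f_D(y\mid X)\,dy}{\hat e_D(X)}.
\]

\begin{corollary}\label{cor:ot}
Suppose that $f_d\ge f_{\min}>0$, that $e$ and $\hat e$ are bounded away from $0$ and $1$, and that $e(X)$ has a uniformly bounded conditional density given $b(X)$. Then the problem is tie-free and satisfies Assumptions~\ref{a:b} and \ref{a:c} with $\alpha=\beta=1$. If, in addition, $1/\mathrm{Var}(\hat\psi)=O_p(1)$ and
\[
\sup_x|\hat e(x)-e(x)|+\sup_{d,x,y}|\hat f_d(y\mid x)-f_d(y\mid x)|=o_p\big(n^{-1/4}(\log n)^{-1/2}\big),
\]
then the studentized primal-dual estimator, centered at $\theta_L$, is asymptotically standard normal.
\end{corollary}

The density condition asks for variation in the propensity score that is not determined by the outcome distributions, as a continuous covariate affecting only treatment can provide. It is used only on the objective side. The costs need not satisfy a twist or supermodularity condition, and the optimal couplings need not be unique or stable.

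\section{Discussion}

Separate margin conditions on the constraints and the objective are enough to control the interaction of their estimation errors. The size of the program matters only through the margin constant and the first-stage quantities $r_n$, $\delta_b$ and $\delta_c$. These can depend on the dimension in a given application, and must be assessed in norms that satisfy Assumption~\ref{a:norm}.

For a single finite program, \eqref{eq:old} remains useful. Its product term has $L^2$ norms and no logarithm, and it needs no condition at the boundary of feasibility. It concerns the same estimator as Theorem~\ref{thm:pd}, so the smaller bound can be used when both apply.

The main limitation concerns computation under ties. The primal-dual estimator solves one program per observation, whereas anchoring needs error radii and a non-convex search. We do not know whether a polynomial-time estimator attains the rate $R$ under arbitrary ties.

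\appendix

\section{Margin conditions for finite programs}\label{app:margin}

Let $A\in\R^{J\times K}$ have full row rank, let $b(\cdot)$ and $c(\cdot)$ be bounded, and let $\{p\ge0:Ap=b(x)\}$ be non-empty and bounded. Choose $S$ to exceed the $\ell^1$ norm of every basic primal or dual solution for data within sup-distance one of some $(b(x),c(x))$. Take $\mathcal P=\{p\ge0:\|p\|_1\le S\}$ and $\Lambda=\{\lambda:\|\lambda\|_1\le S\}$, and let both norms be $S\|\cdot\|_\infty$. Assumption~\ref{a:norm} then holds.

Assumptions 3 and 4 of \citet{BM} concern two gaps. The gap $\mathcal E_\lambda(x)$ is the smallest sup-norm violation of dual feasibility among dual-infeasible bases. The gap $\mathcal E_p(x)$ is the smallest sup-norm violation of primal feasibility among dual-feasible bases whose dual solution is not optimal. An empty minimum is infinite. We also let $\mathcal E_0(x)$ be the sup-distance from $b(x)$ to the infeasible right-hand sides. Under the strict feasibility condition of that paper (Assumption~6), $\mathcal E_0$ is bounded away from zero.

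\begin{lemma}
If $P(\min\{\mathcal E_p(X),\mathcal E_0(X)\}\le h)\lesssim h^\alpha$ and $P(\mathcal E_\lambda(X)\le s)\lesssim s^\beta$, then Assumptions~\ref{a:b} and \ref{a:c} hold for some finite $M$.
\end{lemma}

\begin{proof}
Let $\|u\|_\infty<\min(\mathcal E_0,1)$. The linear program at $(b+u,c)$ has an optimal basis $B$, and its value is $v(b+u,c)$. This basis is dual feasible at $c$, and its primal violation at $b$ is at most $\|A_B^{-1}\|_\infty\|u\|_\infty$. If that is less than $\mathcal E_p$, then its dual solution $\lambda_B$ is optimal at $(b,c)$, and
\[
v(b+u,c)-v(b,c)=\ip{\lambda_B}{u}\le v_b'(b,c;u).
\]
So $\omega_b(x;h)=0$ whenever $h$ is below a fixed multiple of $\min(\mathcal E_p,\mathcal E_0,1)$. Together with $\omega_b(x;h)\le2h$, this gives Assumption~\ref{a:b}.

Next let $\|t\|_\infty\le1$. An optimal basis at $(b,c+t)$ is primal feasible at $b$, and its dual violation at $c$ is at most a fixed multiple of $\|t\|_\infty$. If that is less than $\mathcal E_\lambda$, then the basis is optimal at $(b,c)$. Its primal solution $p_B$ satisfies $v(b,c+t)-v(b,c)=\ip{t}{p_B}\ge v_c'(b,c;t)$. Assumption~\ref{a:c} follows in the same way.
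\end{proof}

\section{Auxiliary results and proofs}

\subsection{Auxiliary lemmas}

The first three lemmas are deterministic and use only Assumption~\ref{a:norm}. Fix a point $(b,c)$, and omit it from the notation for derivatives, moduli and widths. Define the mixed difference
\[
m(u,t)=v(b+u,c+t)-v(b+u,c)-v(b,c+t)+v(b,c).
\]

\begin{lemma}\label{lem:error}
Let $(p,\lambda)$ be a saddle point at $(b+u,c+t)$, and let $\Delta=L(p,\lambda;b,c)-v(b,c)$. Then $|\Delta|\le2(\|u\|+\|t\|)$. Moreover, for every $k>1$,
\[
m(u,t)-m(ku,t)-\omega_b(k\|u\|)\le(k-1)\Delta\le m(u,t)-m(u,kt)+\omega_c(k\|t\|).
\]
\end{lemma}

\begin{proof}
Put $g(y,z)=v(b+yu,c+zt)-v(b,c)$. Then $\Delta=g(1,1)-\ip{\lambda}{u}-\ip{t}{p}$, which gives the first claim. Holding $\lambda$ or $p$ fixed in the saddle problem shows that
\[
g(y,1)\ge g(1,1)+(y-1)\ip{\lambda}{u},\qquad g(1,z)\le g(1,1)+(z-1)\ip{t}{p}.
\]
Taking $y=0$ and $z=k$ yields
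\begin{align*}
(k-1)\Delta&\le(k-1)g(0,1)+g(1,1)-g(1,k)\\
&=kg(0,1)-g(0,k)+m(u,t)-m(u,kt).
\end{align*}
By concavity, $kg(0,1)\le v_c'(kt)$, so $kg(0,1)-g(0,k)\le\omega_c(k\|t\|)$. Taking $y=k$ and $z=0$ instead yields
\[
(k-1)\Delta\ge kg(1,0)-g(k,0)+m(u,t)-m(ku,t).
\]
By convexity, $kg(1,0)\ge v_b'(ku)$, which gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:mixed}
Let $\rho\in(0,1]$ and $N=\lceil\log_2(1/\rho)\rceil$. Put $h_j=(2^j\rho)^{1/(1+\alpha)}$ and $s_j=(2^j\rho)^{1/(1+\beta)}$. If $\|u\|\le h_0$ and $\|t\|\le s_0$, then
\[
|m(u,t)|\le C\bigg[W_b(u)+W_c(t)+\omega_b(h_0)+\omega_c(s_0)+\|u\|\|t\|\bigg(1+\sum_{j=1}^N\frac{\omega_b(h_j)+\omega_c(s_j)}{h_js_j}\bigg)\bigg],
\]
where $C$ depends only on $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
We may assume $u,t\ne0$. Let $\bar u=u/\|u\|$ and $\bar t=t/\|t\|$, and put
\[
g(y,z)=v(b+y\bar u,c+z\bar t)-v(b,c),\qquad \mu(y,z)=m(y\bar u,z\bar t).
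\]
For $h,s>0$, define $\kappa(h,s)=\max|\mu(\pm h,\pm s)|/(hs)$, with the maximum over all four choices of sign. By the definitions of the moduli and widths,
\begin{equation}\label{eq:FG}
\begin{aligned}
F(h)&:=g(h,0)+g(-h,0)\le hW_b(\bar u)+2\omega_b(h),\\
G(s)&:=-g(0,s)-g(0,-s)\le sW_c(\bar t)+2\omega_c(s).
\end{aligned}
\end{equation}

For fixed $z$, the slope $S_z(y)=\{g(y,z)-g(0,z)\}/y$ is non-decreasing in $y\ne0$, and $\mu(y,z)/y=S_z(y)-S_0(y)$. Also $S_0(h')-S_0(-h')=F(h')/h'$. Hence, for $0<|y|\le h'$,
\begin{align*}
\frac{\mu(y,z)}{y}&\le S_z(h')-S_0(-h')=\frac{\mu(h',z)}{h'}+\frac{F(h')}{h'},\\
\frac{\mu(y,z)}{y}&\ge S_z(-h')-S_0(h')=\frac{\mu(-h',z)}{-h'}-\frac{F(h')}{h'}.
\end{align*}
The same argument applies to $-g$ in its second variable. For $h\le h'$ and $s\le s'$, we obtain
\[
\kappa(h,s)\le\kappa(h',s)+\frac{F(h')}{h's},\qquad
\kappa(h,s)\le\kappa(h,s')+\frac{G(s')}{hs'}.
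\]
Apply these inequalities alternately along the path
\[
(\|u\|,\|t\|),\ (h_0,\|t\|),\ (h_0,s_0),\ (h_1,s_0),\ (h_1,s_1),\ \dots,\ (h_N,s_N).
\]
The Lipschitz property gives $|\mu(y,z)|\le2|y|$, and $s_N\ge1$, so $\kappa(h_N,s_N)\le2$. Therefore
\[
\frac{|m(u,t)|}{\|u\|\|t\|}\le2+\frac{F(h_0)}{h_0\|t\|}+\frac{G(s_0)}{h_0s_0}+\sum_{j=1}^N\bigg(\frac{F(h_j)}{h_js_{j-1}}+\frac{G(s_j)}{h_js_j}\bigg).
\]
Multiply by $\|u\|\|t\|$ and insert \eqref{eq:FG}. The width terms add up to
\[
W_b(u)\Big(1+\|t\|\sum_{j=1}^Ns_{j-1}^{-1}\Big)+W_c(t)\|u\|\sum_{j=0}^Nh_j^{-1}.
\]
This is at most $C\{W_b(u)+W_c(t)\}$, because the sums are geometric, $\|t\|\le s_0$ and $\|u\|\le h_0$. The other terms have the stated form, since $s_j\le2s_{j-1}$.
\end{proof}

\begin{lemma}\label{lem:width}
If $\|u\|\le2\eps_b$ and $\|t\|\le2\eps_c$, then
\[
W_b(u)+W_c(t)\le2\Omega(b,c)+2\Omega(b+u,c+t).
\]
\end{lemma}

\begin{proof}
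Let $g(y,z)=v(b+yu,c+zt)-v(b,c)$. On the grid $\{-1,0,1\}\times\{0,1,2\}$, define
\[
a_z=g(-1,z)-2g(0,z)+g(1,z),\qquad d_y=2g(y,1)-g(y,0)-g(y,2).
\]
All six numbers are non-negative, by convexity and concavity. Second differences in $y$ and $z$ commute, so $a_0-2a_1+a_2=-(d_{-1}-2d_0+d_1)$. It follows that $a_0\le2a_1+2d_0$.

Convexity gives $W_b(u)\le a_0$. Concavity gives $d_0\le v_c'(2t)-g(0,2)\le\omega_c(b,c;2\|t\|)$. Finally, write
\[
a_1=\{g(-1,1)-g(1,1)\}-2\{g(0,1)-g(1,1)\}.
\]
The subtracted term is at least $v_b'(b+u,c+t;-2u)$, so $a_1\le\omega_b(b+u,c+t;2\|u\|)$. Thus
\[
W_b(u)\le2\omega_b(b+u,c+t;4\eps_b)+2\omega_c(b,c;4\eps_c).
\]
The same argument for $(y,z)\mapsto-g(z,y)$ gives $W_c(t)\le2\omega_c(b+u,c+t;4\eps_c)+2\omega_b(b,c;4\eps_b)$. Adding the two bounds proves the lemma.
\end{proof}

The last lemma concerns Section~\ref{sec:example}. Let $H$ bound the values, gradient norms and Hessian operator norms of $\chi_0$ and $\chi_1$. Take $\mathcal P$ to be the probability measures on $\mathcal Y^2$, let $A$ return the two margins, and let $\Lambda$ be the pairs of $H$-Lipschitz functions on $\mathcal Y$ that vanish at the origin. Let $\mathbb U$ be the pairs of bounded functions that each integrate to zero, with $\|u\|=H\sqrt q(\|u_0\|_\infty+\|u_1\|_\infty)$. Let $\mathbb T$ be the multiples $a(\chi_1-\chi_0)$, with norm $2H|a|$.

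The set $\mathcal P$ is weakly compact and $\Lambda$ is compact in the supremum norm. A function that is affine and continuous in each variable has a saddle point on a product of compact convex sets \citep{Sion}. So Assumption~\ref{a:norm} holds whenever the density errors are bounded.

We use Kantorovich duality for a continuous cost on compact sets \citep[Chapter~1]{Sant}. It provides an optimal coupling $p^*$ and conjugate potentials, meaning that $\lambda_0^*(y_0)=\min_{y_1}\{c(y_0,y_1)-\lambda_1^*(y_1)\}$ and symmetrically for $\lambda_1^*$. The slack $\sigma^*=c-\lambda_0^*-\lambda_1^*$ is non-negative and vanishes $p^*$-almost everywhere. The potentials are $H$-Lipschitz, and adding constants to them does not change $L$. Up to such constants, $(p^*,\lambda^*)$ is therefore a saddle point.

\begin{lemma}\label{lem:ot}
If $f_0,f_1\ge f_{\min}$, then for $u\in\mathbb U$ and $\eta=\|u_0\|_\infty+\|u_1\|_\infty$,
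\[
0\le v(b+u,c)-v(b,c)-\ip{\lambda^*}{u}\le96q^2H\eta^2/f_{\min}.
\]
\end{lemma}

\begin{proof}
The lower bound holds because $\lambda^*$ is a subgradient. Let $\lambda$ be the dual part of a saddle point at $(b+u,c)$. Shift $\lambda_1$ so that $\sigma=c-\lambda_0-\lambda_1$ has minimum zero, and put $\Gamma=\int\sigma\,dp^*\ge0$. Then $v(b+u,c)=\ip{\lambda}{b+u}$ and $v(b,c)=\ip{\lambda}{b}+\Gamma$. The quantity to be bounded is $\ip{\lambda-\lambda^*}{u}-\Gamma$.

Let $a=\lambda_0-\lambda_0^*$ and $\phi(y)=H\|y\|_2^2/2-\lambda_0^*(y)$. The function $\phi$ is a maximum of convex functions, and its partial derivatives lie in $[-H,2H]$. For $p^*$-almost every $(y,y_1)$, the point $y$ is interior, $\phi$ is differentiable there, and $\sigma^*(\cdot,y_1)$ has value and gradient zero at $y$. Since $\sigma^*(\cdot,y_1)-\phi$ is concave,
\[
a(y')-a(y)\le\sigma^*(y',y_1)+\sigma(y,y_1)\le\phi(y')-\phi(y)-\ip{\nabla\phi(y)}{y'-y}+\sigma(y,y_1).
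\]
Take $y'=y+\xi\mathbf e_i$, where $\mathbf e_i$ is a coordinate vector. For almost every $y$, the terms in $\phi$ sum to a number between zero and $\xi\{\partial_i\phi(y')-\partial_i\phi(y)\}$. The integral of this bound over $\{y:y,y'\in\mathcal Y\}$ telescopes to at most $3H\xi^2$. Averaging over $y_1$ given $y$, and integrating over this set, gives
\[
\int\{a(y+\xi\mathbf e_i)-a(y)\}_+\,dy\le3H\xi^2+\Gamma/f_{\min}.
\]
Using both signs of $\xi$, we get $I_i(\xi):=\int|a(y+\xi\mathbf e_i)-a(y)|\,dy\le6H\xi^2+2\Gamma/f_{\min}$.

For each integer $N\ge1$, the triangle inequality gives $I_i(\xi)\le NI_i(\xi/N)$. Changing one coordinate at a time,
\[
\Big\|a-\int a\Big\|_{L^1}\le\iint|a(y)-a(y')|\,dy\,dy'\le\sum_{i=1}^q\int_{-1}^1I_i(\xi)\,d\xi\le\frac{12qH}{N}+\frac{4qN\Gamma}{f_{\min}}.
\]
The same bound holds for $\lambda_1-\lambda_1^*$. Each $u_d$ integrates to zero, so
\[
\ip{\lambda-\lambda^*}{u}-\Gamma\le12qH\eta/N+(4qN\eta/f_{\min}-1)\Gamma.
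\]
If $0<\eta\le f_{\min}/(4q)$, take $N=\lfloor f_{\min}/(4q\eta)\rfloor\ge f_{\min}/(8q\eta)$. Otherwise the trivial bound $2\|u\|=2H\sqrt q\,\eta$ suffices.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorems~\ref{thm:pd} and \ref{thm:anchor}]
Let $(b(X)+u,c(X)+t)$ be the point at which the saddle point is computed: the estimate in Theorem~\ref{thm:pd}, and the anchor in Theorem~\ref{thm:anchor}. Define $\Delta$ as in Lemma~\ref{lem:error}. By Assumption~\ref{a:debias}, the remainder differs from $\E[\Delta]$ by at most $r_n$.

Let $\mathcal G=\{\delta_b\le\eps_b,\ \delta_c\le\eps_c\}$. In both cases $\|u\|\le\delta_b+\eps_b$ and $\|t\|\le\delta_c+\eps_c$, so Lemma~\ref{lem:error} gives $\E[|\Delta|\ind_{\mathcal G^c}]\le2\tau$.

On $\mathcal G$ we have $\|u\|\le2\eps_b$ and $\|t\|\le2\eps_c$. Set $\rho=\max\{(4\eps_b)^{1+\alpha},(4\eps_c)^{1+\beta}\}\le1$, so that $h_0\ge4\eps_b$ and $s_0\ge4\eps_c$ in Lemma~\ref{lem:mixed}. In Theorem~\ref{thm:pd} the widths vanish. In Theorem~\ref{thm:anchor} the true point is a candidate anchor on $\mathcal G$, so $\Omega(b+u,c+t)\le\Omega(b,c)+\eps_b\eps_c$. By Lemma~\ref{lem:width}, in either case,
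\[
W_b(u)+W_c(t)\le4\{\omega_b(X;h_0)+\omega_c(X;s_0)\}+2\eps_b\eps_c.
\]
Now apply Lemma~\ref{lem:error} with $k=2$, and apply Lemma~\ref{lem:mixed} to $(u,t)$, $(2u,t)$ and $(u,2t)$. The widths are positively homogeneous, so on $\mathcal G$,
\[
|\Delta|\le C\bigg[\omega_b(X;h_0)+\omega_c(X;s_0)+\eps_b\eps_c\bigg(1+\sum_{j=1}^N\frac{\omega_b(X;h_j)+\omega_c(X;s_j)}{h_js_j}\bigg)\bigg].
\]
Since $h_j^{1+\alpha}=s_j^{1+\beta}=2^j\rho$, Assumptions~\ref{a:b} and \ref{a:c} give
\[
\E[|\Delta|\ind_{\mathcal G}]\le C\bigg[\rho+\eps_b\eps_c\bigg(1+\sum_{j=1}^N(2^j\rho)^\gamma\bigg)\bigg],
\qquad\gamma=\frac{\alpha\beta-1}{(1+\alpha)(1+\beta)}.
\]
If $\gamma>0$, the sum is bounded, because $2^N\rho\le2$. If $\gamma=0$, it equals $N\le C\ell$. If $\gamma<0$, it is at most $C\rho^\gamma$, and $\eps_b\eps_c\rho^\gamma\le h_0s_0\rho^\gamma=\rho$. In all three cases the bound is at most $CR$.
\end{proof}

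\begin{proof}[Proof of Theorem~\ref{thm:ties}]
(i) As in the previous proof, it suffices to bound $\E[\Delta\ind_{\mathcal G}]$. On $\mathcal G$ we have $\|u\|\le\eps_b$ and $\|t\|\le\eps_c$. The Lipschitz property gives $|m(u,t)-m(u,kt)|\le2\|u\|$. For $k\ge2$, Lemma~\ref{lem:error} and Assumption~\ref{a:c} therefore give
\[
\E[\Delta\ind_{\mathcal G}]\le2Mk^\beta\eps_c^{1+\beta}+4\eps_b/k.
\]
The choice $k=\max\{2,\eps_b^{1/(1+\beta)}/\eps_c\}$ proves the first inequality. The second follows in the same way from the lower bound in Lemma~\ref{lem:error}.

(ii) Put $a=(2\eps_b)^{1/(1+\beta)}\le1$. Consider the scalar program with $\mathcal P=[0,a^\beta]$, $\Lambda=[-1,0]$ and $A=a$. Let $b=c=0$, $\hat b=\eps_b$ and $\hat c=-\eps_c$. Let $\hat b+\hat\varphi^{(b)}$ and $\hat c+\hat\varphi^{(c)}$ be observed fair signs, independent of $X$. Then $r_n=\tau=0$ and $|\hat\psi|\le3$. Direct minimization gives
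\[
v(u,0)=(-u)_+,\qquad v(0,t)=-a^\beta(-t-a)_+.
\]
Thus $\theta_L=0$, $\omega_b=0$ and $\omega_c(s)=a^\beta(s-a)_+\le s^{1+\beta}$. At the estimate, the stationary point $(\hat p,\hat\lambda)=(\eps_b/a,-\eps_c/a)$ is interior, and so it is the unique saddle point. Hence
\[
\E[\hat\psi]=-a\hat p\hat\lambda=\eps_b\eps_c/a\ge\tfrac12\eps_c\,\eps_b^{\beta/(1+\beta)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:wald}]
Given the training sample, the scores are iid, with standardized third and fourth absolute moments that are $O_p(1)$. By the Berry--Esseen inequality, the conditional law of their standardized average is within Kolmogorov distance $O_p(n^{-1/2})$ of $N(0,1)$. By Chebyshev's inequality, the ratio of their sample variance to their variance tends to one in probability. The remainder is $o_p(n^{-1/2})$ by Theorem~\ref{thm:anchor} or Theorem~\ref{thm:pd}. Slutsky's theorem completes the proof.
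\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to give a construction for each of the four terms of $n^{-1/2}+R$, and then use the one for the largest term. It also suffices to verify Assumptions~\ref{a:norm}--\ref{a:c} and the bound on the scores up to constants depending on $(\alpha,\beta)$. Indeed, multiplying $\mathcal P$ and $\Lambda$ by $\eta>0$ and dividing $A$ by $\eta$ multiplies the value, moduli and scores by $\eta$.

\emph{The experiment.} Let $X$ be uniform on $[0,1]$, and let $O=(X,S_1,S_2)$ with $S_1,S_2\in\{-1,1\}$ and
\[
Q(S_1=i_1,S_2=i_2\mid X=x)=\{1+i_1y(x)+i_2z(x)\}/4,\qquad|y|+|z|\le1.
\]
Every coordinate of $b(x)$ equals $y(x)$, and every coordinate of $c(x)$ equals $z(x)$. The estimates are built in the same way from fixed functions $\hat y$ and $\hat z$. Both norms are supremum norms. Every coordinate of $\hat b+\hat\varphi^{(b)}$ is $S_1$ and every coordinate of $\hat c+\hat\varphi^{(c)}$ is $S_2$, so $r_n=0$.

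Divide $[0,1]$ into $2n^2$ equal cells, and let $\zeta(x)$ be a fair sign, constant on each cell and independent across cells. Given two perturbations $\xi_0,\xi_1:[0,1]\to\R^2$, prior $i$ sets $(y,z)=(\hat y,\hat z)+\zeta\xi_i$. The family $\mathcal Q$ is the union of the supports of the two priors.

The conditional likelihood of an observation is affine in $(y,z)$. So if $X_1,\dots,X_n$ fall in different cells, the conditional laws of the data under the two mixtures agree. Their total variation distance is thus at most $\binom n2/(2n^2)\le1/4$. In each construction below, $\theta_L$ is constant under each prior. If the two values differ by $2\delta$, every estimator errs by at least $\delta$ with probability at least $3/8$ under one of the mixtures, and hence under some $Q\in\mathcal Q$.

\emph{The term $\eps_b\eps_c\ell$.} Put $h_j=2^{-j}$ and $s_j=2^{-j\alpha}$. If $\alpha\beta\ne1$, let $N=0$. If $\alpha\beta=1$, let $N$ be the largest integer with $h_N\ge2\eps_b$ and $s_N\ge2\eps_c$. In both cases $N+1$ is of exact order $\ell$, and $s_j=h_j^\alpha$ and $h_j=s_j^\beta$ for $0\le j\le N$. Take
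\[
\mathcal P=\prod_{j=0}^N[-h_j,h_j],\qquad\Lambda=\prod_{j=0}^N[-s_j,s_j],\qquad A=I.
\]
Then $v=\sum_jv_j$, where $v_j=\min_{|p_j|\le h_j}\{c_jp_j+s_j|b_j-p_j|\}$ is a linear program of constant size. Its Lagrangian is $b_jc_j-(p_j-b_j)(\lambda_j-c_j)$, so $v_j=b_jc_j$ on $[-h_j,h_j]\times[-s_j,s_j]$. Also, $v_j$ is $s_j$-Lipschitz in $b_j$ and $h_j$-Lipschitz in $c_j$.

Suppose $|y|\le\eps_b$ and $|z|\le\eps_c$. The problem is then tie-free. Block $j$ contributes nothing to $\omega_b(h)$ when $h\le h_j/2$, and at most $2s_jh$ otherwise; the objective side is analogous. Therefore
\[
\omega_b(h)\le2h\sum_{j:h_j<2h}h_j^\alpha\le Ch^{1+\alpha},\qquad
\omega_c(s)\le2s\sum_{j:s_j<2s}s_j^\beta\le Cs^{1+\beta}.
\]
Choose $\hat y=\hat z=0$, $\xi_0=(\eps_b,\eps_c)$ and $\xi_1=(\eps_b,-\eps_c)$. The two values of $\theta_L$ are $\pm(N+1)\eps_b\eps_c$.

\emph{The terms $\eps_b^{1+\alpha}$ and $\eps_c^{1+\beta}$.} Take $\mathcal P=\{0\}$ and $\Lambda=[-1,1]$, so that $v=|b|$, and set $\hat z=0$. For $x\le\eps_b^\alpha$, let $\hat y=0$, $\xi_0=(\eps_b,0)$ and $\xi_1=(\eps_b/2,0)$. For other $x$, let $\hat y=1/2$ and $\xi_0=\xi_1=0$. The problem is tie-free, $\omega_c=0$, and
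\[
\E[\omega_b(X;h)]\le2h\big(\eps_b^\alpha\ind\{h>\eps_b/2\}+\ind\{h>1/2\}\big)\le4h(2h)^\alpha.
\]
The two values of $\theta_L$ differ by $\eps_b^{1+\alpha}/2$. Exchanging the primal and dual roles gives $v=-|c|$ and the term $\eps_c^{1+\beta}$.

\emph{The term $n^{-1/2}$.} Use $v=|b|$, with $z=\hat z=0$ and $y=\hat y=(1+\ind\{x\le1/2\})/2$. Now vary the law of $X$, letting $Q(X\le1/2)$ be $1/2$ or $1/2+1/(10\sqrt n)$. Both problems are tie-free and have $\omega_b(h)\le2h(2h)^\alpha$. The values of $\theta_L$ differ by $1/(20\sqrt n)$. The Kullback--Leibler divergence between the two samples is at most $1/25$, so Pinsker's inequality bounds their total variation distance by $1/4$. The same testing bound applies.
\end{proof}

\begin{remark}[The boundary of feasibility]\label{rem:boundary}
Let $0<a\le1/2$ and $\eps=a^4$. Take $\mathcal P=[-a^3,a]$, $\Lambda=[-1,a^2]$ and $A=a$. Suppose that a further constraint makes $b<-\eps$ infeasible, and that such values are excluded from the supremum defining $\omega_b$. We have $v=bc/a$ on $[-\eps,a^2]\times[-a,a^3]$. The slopes of $v$ are monotone, and lie in $\Lambda$ for $b$ and in $\mathcal P$ for $c$. So for $|b|,|c|\le\eps$,
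\[
\omega_b(h)\le2a^2h\ind\{h>a^2/2\},\qquad
\omega_c(s)\le\max\big(2a^3s\ind\{s>a^3/2\},\,2as\ind\{s>a/2\}\big).
\]
The weakened margin conditions hold with $\alpha=\beta=1$ and $M=4$. Yet the experiment above, with $\hat y=\hat z=0$, $\xi_0=(\eps,\eps)$ and $\xi_1=(\eps,-\eps)$, forces an error of $\eps^2/a=\eps^{7/4}$ on every estimator.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:ot}]
Lemma~\ref{lem:ot} shows that $v_b'(u)=\ip{\lambda^*}{u}$, so $W_b=0$, and that Assumption~\ref{a:b} holds with $\alpha=1$.

For the objective, condition on $b(X)=b$. The function $V(a)=v(b,\chi_0+a(\chi_1-\chi_0))$ is concave and $2H$-Lipschitz on $\R$. It has at most countably many kinks, so it is almost surely differentiable at $e=e(X)$, and $W_c=0$. With $\xi=s/(2H)$, concavity gives
\[
\omega_c(X;s)\le2V(e)-V(e+\xi)-V(e-\xi).
\]
The integral of the right side over $e\in\R$ is $\xi^2\{V'(-\infty)-V'(\infty)\}\le s^2/H$. The bounded conditional density then yields Assumption~\ref{a:c} with $\beta=1$.

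Take $\hat\varphi^{(c)}=(D-\hat e(X))(\chi_1-\chi_0)$. Let $\hat\varphi^{(b)}_d$ be $\ind\{D=d\}/\hat e_d(X)$ times the difference between the point mass at $Y$ and $\hat f_d(\cdot\mid X)$. Then \eqref{eq:score} is the stated score, and it is uniformly bounded. The objective signal $\chi_D$ has conditional mean $c(X)$. With $e_1=e$ and $e_0=1-e$, the $d$th constraint signal has conditional bias $(\hat f_d-f_d)(1-e_d/\hat e_d)$. Hence $r_n=o_p(n^{-1/2})$.

Finally, choose deterministic radii $\eps_b=\eps_c=o(n^{-1/4}(\log n)^{-1/2})$ that are at least $1/n$ and bound the errors with probability tending to one. Then $R=o(n^{-1/2})$, and $\tau=0$ with probability tending to one. Corollary~\ref{cor:wald} applies.
\end{proof}

\end{document}
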